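# Excluding the Best Individual Changes the Genealogy of a Population Search: A Solvable Model of CGLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implementation of the combined global and local search (CGLS) algorithm does not let its best individual generate trial points. This paper asks whether a rule that affects one individual out of $p$ can matter when $p$ is large. We study the replacement mechanism in isolation, under an exponential success law of index $\beta\in(1/2,1]$. The law is verified asymptotically for two random strategies on conical funnels, in a regime where single trials rarely succeed. If the best individual may reproduce, the genealogy converges to a coalescent with multiple mergers, which is the Bolthausen–Sznitman coalescent when $\beta=1$. If it is excluded, the limit is Kingman's coalescent. The time scale grows from order $p^{(1-\beta)/\beta}$ to $p^{2(1-\beta)}$ when $\beta<1$, and from $\log p$ to $\log^2p/\log\log p$ when $\beta=1$. For one of the strategies we exhibit functions with $M$ funnels on which the exclusion raises the limiting probability of reaching the global well from $1/M$ to $1$.

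**Key words:** Coalescent, Derivative-free, Global optimization, Population diversity

## 1. Introduction

This paper analyzes a rule in the CGLS algorithm of García-Palomares, González-Castaño and Burguillo-Rial (2006). That algorithm minimizes $f:\mathbb R^n\to\mathbb R$ with a population $\mathcal P$ of $p$ points. A parent taken from a subset $\mathcal Q$ generates a trial point, which replaces the worst individual $x_w$ if it is accepted. In their implementation the authors leave the best individual $x_b$ out of $\mathcal Q$. They report that this helps, and they attribute the gain to the clusters that the descendants of $x_b$ would otherwise form.

It is not obvious that the rule can have a lasting effect. It removes a fraction $1/p$ of the parents, the second best individual could form a cluster instead, and $x_b$ returns to $\mathcal Q$ as soon as it is overtaken. We therefore ask: *does the exclusion of one individual change the way a large population loses its diversity, and is more gained by excluding several?*

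Diversity will be measured by ancestry. We draw $\ell$ individuals, follow their ancestors into the past, and put two labels in the same block once their ancestors coincide. Two limits of this process of partitions will appear.

**K:** (Kingman, 1982). Each pair of blocks merges at rate 1.

**C$_\alpha$**, $1\le\alpha<2$: Take a Poisson process of points $(t,\omega)\in(0,\infty)^2$ with intensity $dt\,\alpha\omega^{-\alpha-1}d\omega$. At each point, mark every block independently with probability
$$z(\omega)=1-(1+\omega)^{-\alpha},\tag{1}$$
and merge the marked blocks. This is a coalescent with multiple collisions (Pitman, 1999), and **C**$_1$ is the coalescent of Bolthausen and Sznitman (1998).

A multiple merger records a sudden cluster: the descendants of one individual fill a positive fraction of the population in a negligible time. There are no such events in **K**.

Suppose that the $k$ best individuals are excluded. Under the success law **A1**–**A2** below we prove that the limit is **C**$_{1/\beta}$ for $k=0$, and that it is **K**, on a much longer time scale, for every fixed $k\ge1$. Raising $k$ beyond 1 improves the time scale only by a constant, or by a factor of order $\log\log p$ when $\beta=1$. These results concern a model of the population mechanism. They do not cover the interpolation and step size updates of the actual CGLS code.

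Section 2 reviews related work, states the model and proves three lemmas. Section 3 contains the limit theorems. Section 4 derives the model from two search strategies and obtains a consequence for global optimization. Section 5 closes with some remarks.

A word on notation. The numbers $\beta,k,\ell$ are fixed, and limits are taken as $p\to\infty$ unless stated otherwise. We write *whp* for "with probability tending to 1". Constants $C$ may depend on $\beta,k,\ell$ and on their subscripts, and may change from line to line. We write $E[Y;G]$ for $E[Y1_G]$.

## 2. Evolution of the Population

The related work falls into three groups.

*Sampling from level sets.* In pure adaptive search (Zabinsky and Smith, 1992) and nested sampling (Skilling, 2006), each new point is uniform in a level set. Our function values have the same Poisson structure as theirs; see also Guyader et al. (2011). Lengler and Ravi (2026) study the speed of a related population that replaces its worst member.

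*Solvable models of selection.* Brunet et al. (2007) introduced the exponential model and found **C**$_1$ on the scale $\log p$. The closest work to ours is Cortines and Mallein (2018), where a parameter that plays the role of $\beta$ leads to Beta coalescents. Their results are related to those of Schweinsberg (2003) and Huillet (2014) for heavy tailed reproduction. We borrow the exponential law from this literature. In these models the whole population is replaced at once, whereas here an individual keeps reproducing until it is the worst and changes rank during its life.

*Changing the genealogy.* Brunet and Derrida (2012) move from **C**$_1$ towards **K** by reweighting whole histories according to their speed. Schertzer and Wences (2023) obtain another transition by adding noise to the selection. It is classical that deleting the largest term regularizes a heavy tailed sum (Mori, 1976). We know of no earlier theorem on the genealogy of a population whose current leader cannot reproduce.

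Table I shows the iteration that we study. It is the global phase of CGLS with fully nonmonotone acceptance, no forcing term, and trials repeated until one succeeds. The parent set of the CGLS implementation corresponds to $k=1$.

*Table I.* One iteration with $k$ excluded individuals

```
Identify the worst individual x_w of P
Q = P − {x_w} − {the k best individuals}
REPEAT
    Draw x uniformly from Q
    Generate a trial point y from x
UNTIL f(y) < f(x_w)
Replace x_w by y; the last x drawn is the parent of y
```

We measure quality by a *height* $h$, a strictly decreasing function of $f$, and assume:

**A1.** The initial heights are independent $\mathrm{Exp}(1)$ variables.

**A2.** There is $\beta\in(1/2,1]$ such that, given the past, the parent of the accepted point $y$ is $x\in\mathcal Q$ with probability proportional to $e^{\beta h(x)}$. The excess $h(y)-h(x_w)$ is $\mathrm{Exp}(1)$ and independent of the parent.

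Store the individuals in $p$ *slots*, each new point taking the slot of $x_w$. The successive heights in the slots then form $p$ independent Poisson processes of rate 1, whatever $k$ is. The *population at time $T$* is the one that remains when all individuals of height at most $T$ have been replaced. One unit of time contains $p$ iterations on average.

Now fix $T$ and let $s$ denote time measured backwards from $T$. The *age* $A_j(s)$ is the height of the occupant of slot $j$ minus $T-s$. By reversibility of the Poisson process, the ages are independent stationary Markov processes with law $\mathrm{Exp}(1)$. Each grows at unit speed and is reset to zero at rate 1, in which case we say that the slot *rings*.

A ring is a birth in forward time. When slot $i$ rings, the *eligible* slots are the other slots with the $k$ oldest of them removed. One eligible slot $j$ is chosen with probability proportional to $e^{\beta A_j}$, and any ancestral lineage in $i$ moves to $j$. Lineages in the same slot have merged.

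We run this backward process for all $s\ge0$; on $[0,T]$ it describes the algorithm. We start $\ell$ lineages in distinct, uniformly chosen slots and denote their partition by $\Pi(s)$. Put
$$\alpha=\frac1\beta,\qquad m=\begin{cases}p/(1-\beta),&\beta<1,\\ p\log p,&\beta=1,\end{cases}\qquad \sigma=\frac{p^\beta}{m},\qquad \varepsilon=\Big(\log\frac1\sigma\Big)^{-1/4}.$$
Then $\sigma\to0$, $p\sigma^2\to\infty$, and $\varepsilon\to0$ more slowly than any power of $\sigma$. The *weight* of slot $j$ is $\omega_j=e^{\beta A_j}/m$, and $\omega_{(1)}\ge\omega_{(2)}\ge\cdots$ are the ordered weights. We have
$$pP(\omega_j>x)\le(\sigma/x)^\alpha,\qquad P(\omega_{(r)}>x)\le(\sigma/x)^{r\alpha},\tag{2}$$
with equality in the first bound for $x\ge1/m$. Integration gives, for $0<b\le1$,
$$pE\min(\omega_j,\varepsilon)\to1,\qquad pE\min(\omega_j,1)\le C,\qquad pE\min(\omega_j,b)^2\le C\sigma^\alpha b^{2-\alpha}.\tag{3}$$
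Let $Z(s)=\sum_j\min(\omega_j(s),\varepsilon)$.

LEMMA 1. *There is $\delta=\delta_p\to0$ such that whp $|Z(s)-1|<\delta$ for all $s\le\sigma^{-3}$. This remains true if a fixed number of slots is modified arbitrarily.*

*Proof.* By (3), $EZ\to1$ and $v=\operatorname{Var}Z\le C\sigma$. For a sum of independent terms in $[0,\varepsilon]$, the inequality of Bennett (1962) gives
$$P(|Z-EZ|\ge x)\le2\big(ev/(\varepsilon x)\big)^{x/\varepsilon}.$$
For $x=\sqrt\varepsilon$ and large $p$ this is at most $\sigma^5$. Hence whp $|Z-EZ|<\sqrt\varepsilon$ on a grid of mesh $\sigma$ covering $[0,\sigma^{-3}]$. The inequality $Z(s+u)\le e^uZ(s)$ bounds $Z$ from both sides between grid points. Finally, each modified slot changes $Z$ by at most $\varepsilon$, so it suffices to add $\sqrt\varepsilon$ to $\delta$. □

LEMMA 2. *For every bounded function $F$ of the age vector $A$,*
$$\operatorname{Var}\int_0^uF(A(s))\,ds\le4u\operatorname{Var}F(A(0)).$$

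*Proof.* For one slot the semigroup has the form $P_sF(a)=e^{-s}F(a+s)+\text{constant}$. If $EF=0$, then
$$\operatorname{Var}(P_sF)\le e^{-2s}\int_0^\infty F(a+s)^2e^{-a}da\le e^{-s}EF^2.$$
Thus $P_s$ has $L^2$ norm at most $e^{-s/2}$ on functions of mean zero, and so does its $p$-fold tensor product. The covariance at lag $s$ is therefore at most $e^{-s/2}\operatorname{Var}F$. Integrate over both time variables. □

Let $\zeta$ be the first time at which $|Z-1|\ge\delta$ or, when $k\ge1$, $\omega_{(k+1)}\ge\varepsilon$. Before $\zeta$ the total eligible weight is at least $Z-(k+1)\varepsilon\ge1/2$, so slot $j$ is chosen with probability at most $2\omega_j$. If $k\ge1$, every eligible weight is below $\varepsilon$ before $\zeta$, and the total eligible weight is $1+o(1)$ uniformly.

LEMMA 3. *Let $X,X'$ be the slots of two sampled lineages. Fix $s$ and a set $J$ of at most $k+1$ slots. Put $\rho_j=1/p+\omega_j(s)$ if $k=0$, and $\rho_j=1/p+\min(\omega_j(s),\varepsilon)$ if $k\ge1$. Conditionally on the ages of $J$ at time $s$, for $j\in J$ and $i\in J\setminus\{j\}$,*
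$$P(X(s)=j,\ s<\zeta)\le C\rho_j,\qquad P(X(s)=i,\ X'(s)=j,\ s<\zeta)\le C\rho_i\rho_j.$$
*Consequently, at any time $s$ and for $0<b\le1$,*
$$E[\omega_X;\ \omega_X\le b,\ s<\zeta]\le C(1/p+\sigma^\alpha b^{2-\alpha}).\tag{4}$$

*Proof.* Under the conditioning, a slot $j\in J$ rings at time $s-A_j(s)$, does not ring again up to $s$, and is Poisson before that ring. The other slots are unchanged. The jumps of a lineage thus have a compensator bounded by the deterministic measure $\mu$ made of Lebesgue measure and at most $k+1$ unit atoms.

Let $U_j$ be $1\{X(0)=j\}$ plus the number of entries of $X$ into $j$ after time $s-A_j(s)$ and up to $\min(s,\zeta)$. The compensator of these entries is at most $2\omega_j(s)e^{-\beta(s-v)}\mu(dv)$. When $k\ge1$ it is also restricted to the times at which the weight of $j$ is at most $\varepsilon$. Its total mass is at most $C\rho_j$, so $EU_j\le C\rho_j$. This proves the first bound.

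Define $U_j'$ likewise for $X'$. The counts $U_i$ and $U'_j$ have no common jump, because lineages that jump together land together. Integration by parts gives
$$E[U_iU_j']\le\frac1{p(p-1)}+C\rho_jEU_i+C\rho_iEU_j'\le C\rho_i\rho_j.$$
For (4), take $J=\{j\}$, sum over $j$ and use (3). □

## 3. Genealogy With and Without the Best Individual

Table II defines the time scales $N_k$, with
$$c_k=\frac{\beta(2\beta-1)\Gamma(k)}{2\,\Gamma(k+1-2\beta)}.$$

*Table II.* The time scale $N_k$

| | $1/2<\beta<1$ | $\beta=1$ |
|---|---|---|
| $k=0$ | $(1-\beta)^{-1/\beta}\,p^{(1-\beta)/\beta}$ | $\log p$ |
| $k=1$ | $c_1(1-\beta)^{-2}\,p^{2(1-\beta)}$ | $\log^2p\,/\,(2\log\log p)$ |
| $k\ge2$ | $c_k(1-\beta)^{-2}\,p^{2(1-\beta)}$ | $\frac{k-1}{2}\log^2p$ |

Equivalently, $N_0=\sigma^{-\alpha}$ and $N_k=c_k\sigma^{-2}$ for $k\ge1$, except in the *critical case* $k=\beta=1$, where $1/N_1=2\sigma^2\log(1/\sigma)$. In all cases $N_k\le C\sigma^{-2}=o(p)$.

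The reason for the dichotomy is visible in (2). The largest weight has tail index $\alpha<2$, whereas the second largest has tail index $2\alpha\ge2$.

THEOREM 4 (Best individual excluded). *Assume **A1**–**A2** and $k\ge1$. Then $(\Pi(tN_k))_{t\ge0}$ converges in law to **K** in the Skorokhod topology.*

*Proof.* Write $N=N_k$ and fix $t>0$. Since $\omega_{(k+1)}(s+u)\le e^u\omega_{(k+1)}(s)$, a union bound over integer times gives
$$P\Big(\sup_{s\le tN}\omega_{(k+1)}(s)\ge\varepsilon\Big)\le(tN+1)(e\sigma/\varepsilon)^{(k+1)\alpha}\to0.$$
Indeed, $(k+1)\alpha>2$ outside the critical case, and in that case the bound is $O(\varepsilon^2)$. Together with Lemma 1, this shows that $\zeta>tN$ whp.

For a lineage $X$, let $R$ be the rank of its slot, the oldest slot having rank 1. Put $q_X=\omega_{(R)}1\{R>k\}$. The first three steps prove
$$\int_0^{tN\wedge\zeta}q_X\,ds\to t/2\quad\text{in probability}.\tag{5}$$

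*Step 1: an average over the ages.* Define $u_r=0$ for $r\le k$, and
$$(r-\beta)u_r-(r-1)u_{r-1}=1\qquad(r>k).\tag{6}$$
Induction gives $0\le u_r\le1+\log r$ and, for $r>k$,
$$(r-1)(u_r-u_{r-1})=1-(1-\beta)u_r=\prod_{i=k+1}^r\frac{i-1}{i-\beta}\in[0,1].\tag{7}$$
Let $g=\sum_{r>k}u_r\min(\omega_{(r)},\varepsilon)^2$. We claim that $NEg\to1/2$.

The variables $e^{-A_j}$ are uniform. The moments of uniform order statistics therefore give, uniformly in $2\beta<r\le p$,
$$E\omega_{(r)}^2=(1+o(1))\sigma^2\gamma_r,\qquad\gamma_r=\Gamma(r-2\beta)/\Gamma(r).\tag{8}$$
For fixed $r>2\beta$, (2) shows that $(\omega_{(r)}/\sigma)^2$ is uniformly integrable, so truncation at $\varepsilon$ does not affect (8).

Outside the critical case, multiply (6) by $\gamma_r$ and sum by parts, using $r\gamma_{r+1}=(r-2\beta)\gamma_r$ and $\gamma_r\sim r^{-2\beta}$. This yields
$$\beta\sum_{r>k}u_r\gamma_r=\sum_{r>k}\gamma_r=\frac{k\gamma_{k+1}}{2\beta-1},$$
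where the last sum telescopes. Hence $\sum_{r>k}u_r\gamma_r=1/(2c_k)$, and the claim follows.

In the critical case $u_2=1$, and $P(\omega_{(2)}>x)\sim\frac12(\sigma/x)^2$ as $p$ and $x/\sigma$ tend to infinity. Therefore
$$E\min(\omega_{(2)},\varepsilon)^2\sim\sigma^2\log(\varepsilon/\sigma)\sim\sigma^2\log(1/\sigma).$$
The terms with $r\ge3$ add only $O(\sigma^2)$, so the claim holds again.

By (8), the terms with $r>K$ contribute arbitrarily little to $NEg$ when $K$ is large, uniformly in large $p$. The sum of the terms with $r\le K$ is at most $C_K\varepsilon^2$. By Lemma 2, its integral over $[0,tN]$ has variance at most $4tC_K\varepsilon^2NEg\to0$. Thus
$$\int_0^{tN}g\,ds\to t/2\quad\text{in probability}.\tag{9}$$

*Step 2: removing the slot of the lineage.* Let $\omega'_{(r)}$ be the ordered weights of the slots other than $X$, and put
$$g_X=\sum_{r>k}u_r(\omega'_{(r)})^2\Big/\sum_{r>k}\omega'_{(r)}.$$
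We have $\omega'_{(r)}\le\omega_{(r)}$, with equality for $r<R$. Before $\zeta$ it follows that
$$(1-o(1))\sum_{k<r<R}u_r\omega_{(r)}^2\le g_X\le(1+o(1))g.\tag{10}$$
For a set $J$ of $k+1$ slots, write $\omega_J$ for its smallest weight. By (2), $\sum_JP(\omega_J>x)\le(\sigma/x)^{(k+1)\alpha}$. Integration gives, for fixed $\theta>0$ and in the critical case as well,
$$N\sum_JE[\omega_J^2;\ \theta\sigma<\omega_J\le\varepsilon]\le C_\theta.\tag{11}$$

Fix $r>k$ and suppose that $R\le r$ and $s<\zeta$. Let $J$ consist of the $k$ oldest slots and the slot of rank $\max(R,k+1)$. Then $X\in J$ and $\omega_{(r)}\le\omega_J\le\varepsilon$. For each fixed $J$, Lemma 3 bounds the conditional probability of $\{X\in J,\ s<\zeta\}$ by $C\varepsilon$. Treating the case $\omega_{(r)}\le\theta\sigma$ separately, we obtain from (11)
$$NE[\omega_{(r)}^2;\ R\le r,\ s<\zeta]\le C\theta^2+C_\theta\varepsilon.$$
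Since $\theta$ is arbitrary, the left side tends to zero uniformly in $s$. Combining this with (9), (10) and the bound on the terms $r>K$ gives
$$\int_0^{tN\wedge\zeta}g_X\,ds\to t/2\quad\text{in probability},\qquad E\int_0^{tN\wedge\zeta}g_X\,ds=O(1).\tag{12}$$

*Step 3: a martingale.* Let $\psi=u_R\omega_{(R)}$. Between rings, $\psi$ grows at rate $\beta\psi$. At rate $R-1$ an older slot rings, and $R$ decreases by one. At rate 1 the slot $X$ rings, and $\psi$ is replaced by a value of mean $g_X$. By (6), the drift of $\psi$ is exactly $g_X-q_X$. Hence
$$\mathcal M(s)=\psi(s\wedge\zeta)-\psi(0)+\int_0^{s\wedge\zeta}(q_X-g_X)\,dv$$
is a martingale. It vanishes identically if $\zeta=0$.

Otherwise, up to and including time $\zeta$, we have $\omega_{(r)}\le\min(\varepsilon,2/(r-k))$ for $r>k$. This holds because $Z\le2$ before $\zeta$ and the ordered weights jump only downwards. Put
$$\varepsilon'=\sup_{r>k}\,(1+\log r)^2\min(\varepsilon,2/(r-k))\to0.$$
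Then $\psi\le\varepsilon'$ and $\psi^2\le\varepsilon'q_X$. Rings of $X$ contribute at most $\varepsilon'(q_X+g_X)$ to the rate of the predictable quadratic variation of $\mathcal M$. By (7), rings of older slots contribute at most $\varepsilon'q_X$.

From $E\mathcal M(tN)=0$ and (12) we get $E\int_0^{tN\wedge\zeta}q_X\,ds=O(1)$. Thus $E\mathcal M(tN)^2=O(\varepsilon')$, and (5) follows from (12).

*Step 4: mergers.* Let $X\ne X'$ be two lineages, of ranks $R,R'$. Before $\zeta$, $X$ jumps onto $X'$ at rate $(1+o(1))q_{X'}$, with one exception: the rate is zero when $R\le k$ and $R'=k+1$. We claim that
$$NE[q_{X'};\ R\le k,\ R'=k+1,\ s<\zeta]\le C(N/p+\theta^{2-\alpha})+C_\theta\varepsilon.$$
The part with $\omega_{X'}\le\theta\sigma$ is bounded by (4). In the remaining part, $X'$ is the youngest slot of a set $J$ of $k+1$ slots that contains $X$, and $\theta\sigma<\omega_J\le\varepsilon$. Lemma 3 bounds the conditional probability of this by $C\varepsilon\omega_J$, and (11) proves the claim. Since $\theta$ is arbitrary, the exception is negligible.

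By monotonicity, (5) holds uniformly for $t$ in bounded intervals. For labels $a<b$, count the merger of the two blocks whose least elements are $a$ and $b$. Once $a$ or $b$ ceases to be a least element, continue the count with an independent Poisson process of rate $1/N$. These counting processes have no common jumps. Their compensators at time $tN$ converge to $t/2+t/2=t$, locally uniformly in probability.

We now use the multivariate time change theorem (Brown and Nair, 1988): counting processes with no common jumps and continuous unbounded compensators become independent unit Poisson processes when each is timed by its own compensator. Our rescaled counts therefore converge to independent unit Poisson processes. Such clocks, one for each pair of least elements, generate **K**. □

THEOREM 5 (Best individual included). *Assume **A1**–**A2** and $k=0$. Then the finite-dimensional distributions of $(\Pi(tN_0))_{t\ge0}$ converge to those of **C**$_\alpha$.*

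*Proof.* Write $N=N_0$ and $L=\varepsilon^{-1/2}$. Fix $b\in(0,1)$ and a horizon $tN$, with $t$ larger than all the rescaled observation times. By Lemma 1, $\zeta>tN$ whp. By (4), the probability of a merger in a slot whose current weight is at most $b$ is bounded by
$$Ctb^{2-\alpha}+o(1).\tag{13}$$

Call a ring at time $s\le tN$ *large* if the weight $\omega$ of the slot just before it exceeds $b$. Its *window* is $[s-L,s]$. Give it a mark $\xi\in\{0,1\}^\ell$, where $\xi_a=1$ if the $a$-th block of $\Pi(s-L)$, in order of least elements, is in that slot just before $s$. Missing entries, and all entries if $s<L$, are filled with independent Bernoulli$(z(\omega))$ variables.

We claim that the points $(s/N,\omega,\xi)$ converge to a Poisson process on $[0,t]\times(b,\infty)\times\{0,1\}^\ell$ with intensity
$$dt\ \alpha\omega^{-\alpha-1}d\omega\otimes\mathrm{Bernoulli}(z(\omega))^{\otimes\ell}.\tag{14}$$
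It suffices to prove convergence of the factorial moment measures of every order $r$.

By (2), the large rings of one slot have intensity $p^{-1}dt\,\alpha\omega^{-\alpha-1}d\omega$ in rescaled time. A slot that has just rung produces later large rings with at most this intensity. Hence $r$-tuples with a repeated slot contribute $O(1/p)$.

For distinct slots $j_1,\dots,j_r$, condition on slot $j_i$ ringing at $s_i=t_iN$ with weight $\omega_i^*$. This forces one earlier ring of that slot, at $s_i-\alpha\log(m\omega_i^*)$, and forbids rings between the two. All other rings remain Poisson. For almost every $(t_1,\dots,t_r)$ and large $p$, the windows lie in $(0,\infty)$, are at distances of order $N$ from each other, and contain none of the forced earlier rings. Under this conditional law the following hold whp for each $i$.

(a) The conclusion of Lemma 1 holds.

(b) Throughout window $i$, all slots other than $j_i$ have weight at most $\varepsilon$. For the unconditioned slots the failure probability is at most $(L+1)(e\sigma/\varepsilon)^\alpha\to0$. Another conditioned slot is either inside its forbidden interval, where its weight is exponentially small in $N$, or outside it, where its age is stochastically bounded by $\mathrm{Exp}(1)$.

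(c) At time $s_i-L$ no lineage is in a conditioned slot. Indeed, the weights of these slots tend to zero in probability. The proof of the first bound of Lemma 3 applies, since the conditioning adds only a bounded number of atoms to $\mu$.

(d) During window $i$, no lineage enters a conditioned slot other than $j_i$, and no merger occurs outside $j_i$. As long as (a) and (b) hold, these events have total rate $O(\varepsilon)$, and $L\varepsilon\to0$.

Until one of these properties fails, each block outside $j_i$ enters $j_i$ at time $v$ of the window with intensity
$$(1+o(1))\frac{\omega(v)}{1+\omega(v)},\qquad\omega(v)=\omega_i^*e^{-\beta(s_i-v)},$$
and then stays there until $s_i$. Distinct blocks never enter simultaneously. By thinning, the entry times can be coupled whp with the first points of independent Poisson processes of intensity $\omega(v)/(1+\omega(v))$, one for each block and window. Since
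$$\int_{s_i-L}^{s_i}\frac{\omega(v)}{1+\omega(v)}\,dv\to\alpha\log(1+\omega_i^*),$$
the entries of the marks are asymptotically independent, with the probabilities (1). Bounded convergence proves the claim.

Whp the windows are disjoint and avoid the observation times. Also whp, up to the last observation time, a slot has weight above $b$ only inside the window of its next ring. Outside the event in (13), the observed partitions are therefore obtained by merging the marked blocks at the successive large rings. By (14), this construction converges to **C**$_\alpha$ with the points $\omega\le b$ removed. The removed points cause a merger in **C**$_\alpha$ with probability at most $Ctb^{2-\alpha}$. Let $b\downarrow0$. □

Theorem 5 concerns a fixed sample. To show that a funnel is lost altogether we need the ancestry of the whole population.

THEOREM 6 (Takeover). *Assume **A1**–**A2** and $k=0$. There is $C^*=C^*(\beta)$ such that whp all individuals at time $C^*N_0\log N_0$ descend from one initial individual.*

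*Proof.* Write $N=N_0$. Start a lineage in every slot and let $B(s)$ be the number of lineages. We first find $s_0=O(N\log N)$ and a constant $c$ such that $B(s_0)\le N^c$ whp. For $\beta<1$ we may take $s_0=0$.

Let $\beta=1$, and let $I_s(x)$ be the number of slots with $e^{A_j(s)}\ge p/x$. It is binomial with mean $x$, and $I_s(x)\ge I_{\lceil s\rceil}(x/e)$ for $x\le p$. Apply the Chernoff bound at integer times and at powers of two. It shows that whp
$$I_s(x)-1\ge x/12\qquad(\log p\le x\le p,\ \ s\le\log^2p).$$
Let $\zeta'$ be the minimum of $\zeta$ and the first time at which this inequality fails for some such $x$.

Fix $K\in[\log^2p,\sqrt p\,]$ and call a slot *old* if $e^{A_j}\ge p/K$. Before $\zeta'$, the old slots, with any one slot removed, have total weight at least
$$\frac1m\int_{\sqrt K}^{K}(I_s(x)-1)\frac{p}{x^2}\,dx\ge\frac{\log K}{24\log p}.$$
The other slots have weights below $\varepsilon$, and hence total weight at most 2. Each lineage therefore lands in an old slot at rate at least $H=\log K/(50\log p)$.

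Let $D$ be $B$ plus the number of old slots that hold no lineage. Every landing in an old slot lowers $D$ by one. It increases, by one, only when a slot becomes old, and slots become old at mean rate $K$. The mean number of old slots is also $K$. Thus $d(s)=E[D(s);s<\zeta']$ satisfies, in integrated form,
$$d'\le-H(d-K)+K\le-Hd+2K.$$
Put $\Delta=100\log p$ and $\bar B(s)=E[B(s);s<\zeta']$. For large $p$ we obtain
$$\bar B(s+\Delta)\le(\bar B(s)+K)K^{-2}+K\log p.$$
Apply this successively with $K_i=p^{2^{-i}}$, $i=1,2,\dots$, as long as $K_i\ge\log^2p$. By induction, $\bar B(i\Delta)\le2K_i\log p$. The last index is $O(\log\log p)$ and has $K_i<\log^4p$. Markov's inequality gives $B(s_0)\le N^6$ whp, with $s_0=O(N\log N)$.

Now let $\beta\in(1/2,1]$ be arbitrary. Call a time *dominated* if one slot carries at least half of the total weight. By Lemma 1 and (2), the total weight of any $p-1$ given slots at a fixed time tends to 1 in probability. Hence a given time is dominated with probability at least $(1-o(1))(\sigma/2)^\alpha\ge1/(5N)$.

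By Lemma 2 and Chebyshev's inequality, the dominated times in $[s_0,s_0+C'N\log N]$ have measure at least $(C'/10)\log N$ whp. We can then choose at least that many successive dominated stopping times, at least one unit apart.

A dominating slot continues to dominate until it rings, because all weights grow at the same rate and jump only downwards. With probability $e^{-1}$ it does not ring for one unit of time, and meanwhile each lineage outside it enters it at rate at least $1/2$. So at each chosen time, whatever the past, a given pair of lineages merges within one unit with probability at least an absolute constant $\eta>0$. For $C'$ large,
$$N^{2c}(1-\eta)^{(C'/10)\log N}\to0,$$
and a union bound over the pairs present at $s_0$ completes the proof. □

## 4. Implementation and Global Search Results

We now derive **A1**–**A2** from search strategies. Consider $M$ conical funnels,
$$f(x)=\min_{1\le j\le M}\|x-a_j\|.\tag{15}$$
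The centres $a_j$ are assumed so far apart that a trial from the unit ball around one centre cannot reach the unit ball around another. Each individual then lies in the funnel of its parent.

The first strategy works in any dimension. For $\beta=1$ its step is proportional to the distance to the nearest centre.

PROPOSITION 7. *Let the initial points be independent and uniform in $\{f\le1\}$. Let $y$ be uniform in the ball of centre $x$ and radius $\kappa f(x)^\beta f(x_w)^{1-\beta}$, where $(\kappa/2)^n\ge p^3$. With $h=-n\log f$, the algorithm can be coupled with a process satisfying **A1**–**A2** so that the two agree up to time $p$ whp.*

*Proof.* **A1** holds exactly. Suppose that all initial heights and all excesses so far are at most $3\log p$. Then $h(x)-h(x_w)\le3\log p$, so the trial radius is at least $2f(x_w)$. The trial ball thus covers the component of $\{f<f(x_w)\}$ that contains $x$. A trial from $x$ succeeds with probability
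$$\kappa^{-n}e^{\beta(h(x)-h(x_w))},\tag{16}$$
and an accepted point is uniform in that component. This is **A2**.

In the model, the mean number of individuals created up to time $p$ is $p(1+p)$. Each violates the bound with probability $p^{-3}$. □

In this regime the exclusion has no first-order cost. By (16), Lemma 1 and (2), at any given iteration the success probability of a trial is $(1+o(1))\kappa^{-n}m/p$ in probability, for every fixed $k$.

The second strategy uses a random direction and, as in CGLS, one step size shared by all individuals.

PROPOSITION 8. *Fix $p$ and let $n\to\infty$. Let $y=x+\tau_nd$, with $d$ uniform on the unit sphere, $\tau_n\to\tau\in[0,1)$ and $n\tau_n^2\to\infty$. Put $\beta=1-\tau^2/2$ and $h=-n\log f/(1+\beta)$, and let the initial heights satisfy **A1**. Then the heights and parents of any fixed number of iterations converge in law to those given by **A2**.*

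*Proof.* Let $\lambda=(1+\beta)/n$. Let $\chi$ be the cosine between $d$ and the direction from $x$ to its centre, and put $V=(\tau_n/\lambda)(\chi-\tau_n/2)$. If $x$ has height $h\ge0$, the trial has height above $h'\ge0$ exactly when
$$\chi>\frac{e^{-2\lambda h}+\tau_n^2-e^{-2\lambda h'}}{2\tau_ne^{-\lambda h}}.$$
This is the condition $V>h'-\beta h+o(1)$, uniformly for bounded $h,h'$.

The density of $\chi$ is proportional to $(1-\chi^2)^{(n-3)/2}$. The density of $V$ at $v$, divided by its value at zero, is therefore
$$\Big(1-\frac{\lambda v+\lambda^2v^2/\tau_n^2}{1-\tau_n^2/4}\Big)^{(n-3)/2}.$$
This tends to $e^{-v}$ locally uniformly, since $1-\tau^2/4=(1+\beta)/2$. The densities are log-concave, so their right tails are dominated by an exponential. Hence
$$P(h(y)>h')=\pi_n\big(e^{\beta h-h'}+o(1)\big),$$
where $\pi_n$ does not depend on $h$ or $h'$. Conditioning on acceptance cancels $\pi_n$. The transition laws thus converge locally uniformly to those of **A2**, and induction on the number of iterations finishes the proof. □

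For this strategy, the range $\beta>1/2$ corresponds to steps shorter than the distance to the centre. The critical case corresponds to the CGLS rule with small steps.

We finally hide a global minimum in one funnel. Let $W$ be the open ball of centre $a_1$ and radius $e^{-T/n}$. Let $\tilde f$ be any continuous function that agrees with (15) outside $W$ and takes a negative value in $W$. All its global minimizers lie in the *well* $W$, and $a_2,\dots,a_M$ are nonglobal local minimizers.

THEOREM 9. *Fix $M\ge2$ and $\beta\in(1/2,1]$. Apply Table I to $\tilde f$, with the initial law and strategy of Proposition 7, until a point of $W$ is generated. Suppose that the depth $T=T_p$ satisfies*
$$N_0\log N_0=o(T),\qquad T=o(N_1).\tag{17}$$
*Then the probability of ever reaching $W$ tends to $1$ if $k=1$, and to $1/M$ if $k=0$.*

By Table II, such depths exist for every $\beta\in(1/2,1]$. Examples are $T=\log^{3/2}p$ for $\beta=1$, and $T=p^{2/5}$ for $\beta=3/4$.

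*Proof.* The runs on $f$ and $\tilde f$ coincide until $W$ is reached, so we work with $f$ and use Proposition 7. The funnels of the initial individuals are independent and uniform. In the model they are also independent of the heights and the genealogy.

Let $k=1$. All individuals at time $T$ have height above $T$, so any of them in the first funnel lies in $W$. By Theorem 4 and (17), $\ell$ sampled individuals have distinct initial ancestors whp. The probability that none of them is in the first funnel is thus $(1-1/M)^\ell+o(1)$. Let $\ell\to\infty$.

Let $k=0$ and $T_0=C^*N_0\log N_0$. Whp every height generated up to time $T_0$ is at most $T_0+3\log p<T$, so $W$ has not been reached. By Theorem 6, whp the whole population at time $T_0$ lies in one funnel. By symmetry, this is the first funnel with probability $1/M+o(1)$.

If it is another funnel, $W$ is never reached. If it is the first, each trial ball from a point $x\notin W$ has radius between $2f(x)$ and $\kappa$, and so contains $W$. Each trial then hits $W$ with probability at least $e^{-T}\kappa^{-n}$, and $W$ is reached almost surely. □

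## 5. Final Remarks

Under **A1**–**A2**, the clusters that motivated the exclusion of $x_b$ are the multiple mergers of Theorem 5. In this setting the rule is

*effective*, because it removes those mergers from the limit and can decide whether the global well is found;

*inexpensive*, because it leaves the law of the accepted function values unchanged and, in Proposition 7, leaves the success probability of a trial unchanged to first order; and

*nearly sufficient*, because excluding any larger fixed number of individuals gives the same limit, on a time scale at most $O(\log\log p)$ times longer.

The results are asymptotic, and for $\beta=1$ the scales in (17) separate very slowly. Both strategies of Section 4 operate where single trials rarely succeed. When successes are frequent, a child remains close to its parent in height and **A2** fails. Whether excluding the leader changes the limiting genealogy in that regime remains open.

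## References

1. Bennett, G. (1962), Probability inequalities for the sum of independent random variables, *Journal of the American Statistical Association* 57, 33–45.
2. Bolthausen, E. and Sznitman, A.-S. (1998), On Ruelle's probability cascades and an abstract cavity method, *Communications in Mathematical Physics* 197, 247–276.
3. Brown, T.C. and Nair, M.G. (1988), A simple proof of the multivariate random time change theorem for point processes, *Journal of Applied Probability* 25, 210–214.
4. Brunet, É. and Derrida, B. (2012), How genealogies are affected by the speed of evolution, *Philosophical Magazine* 92, 255–271.
5. Brunet, É., Derrida, B., Mueller, A.H. and Munier, S. (2007), Effect of selection on ancestry: an exactly soluble case and its phenomenological generalization, *Physical Review E* 76, 041104.
6. Cortines, A. and Mallein, B. (2018), The genealogy of an exactly solvable Ornstein–Uhlenbeck type branching process with selection, *Electronic Communications in Probability* 23, no. 98, 1–13.
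7. García-Palomares, U.M., González-Castaño, F.J. and Burguillo-Rial, J.C. (2006), A combined global & local search (CGLS) approach to global optimization, *Journal of Global Optimization* 34, 409–426.
8. Guyader, A., Hengartner, N. and Matzner-Løber, E. (2011), Simulation and estimation of extreme quantiles and extreme probabilities, *Applied Mathematics and Optimization* 64, 171–196.
9. Huillet, T. (2014), Pareto genealogies arising from a Poisson branching evolution model with selection, *Journal of Mathematical Biology* 68, 727–761.
10. Kingman, J.F.C. (1982), The coalescent, *Stochastic Processes and their Applications* 13, 235–248.
11. Lengler, J. and Ravi, R.R. (2026), Runtime analysis of the $(\mu+1)$-ES in a homogenous progress model, arXiv:2606.13323.
12. Mori, T. (1976), The strong law of large numbers when extreme terms are excluded from sums, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 36, 189–194.
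13. Pitman, J. (1999), Coalescents with multiple collisions, *Annals of Probability* 27, 1870–1902.
14. Schertzer, E. and Wences, A.H. (2023), Relative vs absolute fitness in a population genetics model. How stronger selection may promote genetic diversity, arXiv:2301.07762.
15. Schweinsberg, J. (2003), Coalescent processes obtained from supercritical Galton–Watson processes, *Stochastic Processes and their Applications* 106, 107–139.
16. Skilling, J. (2006), Nested sampling for general Bayesian computation, *Bayesian Analysis* 1, 833–859.
17. Zabinsky, Z.B. and Smith, R.L. (1992), Pure adaptive search in global optimization, *Mathematical Programming* 53, 323–338.
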